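# Instance-Wise Query Complexity of $k$-NN based Mode Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor mode of $n$ points in $\mathbb R^m$ is the point whose $k$-th nearest neighbor is closest. Singhal, Pirojiwala and Karamchandani bounded the number of noisy distance queries needed to find it by a sum of inverse squared gaps over all pairs of points. We improve this bound using the Euclidean geometry of the data. First, if the data have unknown affine dimension $D$, only $D^2$ terms per point are needed. Second, we compete with the best algorithm for each individual dataset. For bounded $D$, a single algorithm is within a factor $\widetilde O(\sqrt{nk})$ of this optimum on every dataset, and within $\widetilde O(k)$ on every dataset of bounded aspect ratio, uniformly in the confidence level. Both factors are optimal up to logarithms, already in the plane. The earlier bounds can exceed the optimum by a power of the inverse gap, even for fixed $n$.

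## I. Introduction

A natural estimate of the mode of a density is the sample point with the smallest $k$-nearest neighbor ($k$-NN) distance [2]. Singhal, Pirojiwala and Karamchandani [1] asked how many queries it takes to find this point when distances are only available through a noisy oracle. Their main theorem says that, up to logarithmic factors,

$$\sum_{i=1}^n\sum_{j=1}^{n-1}(\Delta^i_j)^{-2}+\sum_{i\ne\star}\Delta_i^{-2}\tag{1}$$

queries suffice. Here $\star$ is the mode, and $\Delta_i$ is the amount by which the $k$-NN distance of $i$ exceeds that of $\star$. For $j\neq k$, $\Delta^i_j$ is the gap between the $j$-th and $k$-th neighbor distances of $i$, and $\Delta^i_k=\min_{j\ne k}\Delta^i_j$.

This bound treats the distances as unrelated unknowns. In Euclidean space a few distances per point determine all the others. Moreover, a short distance is often learned faster by querying faraway points than by querying its own endpoints. We use these facts to make three contributions.

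*(a)* We replace (1) by a sum in which each point pays only for its $D^2$ hardest pairs (Theorem 1). Up to logarithms, the new bound is at most (1) on every dataset. It is $\widetilde O(nD^2/\Delta^2)$ for smallest gap $\Delta=\min_{i\ne\star}\Delta_i$, whereas (1) is always $\Omega(n^2)$.

*(b)* We give an algorithm whose cost on every dataset is within a factor $2^{O(D)}\widetilde O(\min\{\sqrt{nk},\alpha^4k\})$ of that of the best correct algorithm for that dataset, where $\alpha$ is the aspect ratio (Theorem 2).

*(c)* We show that the factors $\sqrt{nk}$ and $k$, and the exponential dependence on $D$, are all necessary (Theorem 3).

### A. Related work

The sharpest earlier bound that we know of comes from grouped bandits. The finite-arm algorithm of Lau, Ling, Shrivastava and Scarlett [3], which builds on [4], finds the group of arms with the best quantile. Applied to the rows of the distance matrix, it uses $\widetilde O(\sum_{i\neq j}\gamma_{ij}^{-2})$ queries, with $\gamma_{ij}$ as in (3) below. These gaps and the elimination rule of our Algorithm 1 are theirs. The removal of all but $D^2$ terms per point is new.

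Mason, Tripathy and Nowak [5] use the triangle inequality to learn nearest neighbor graphs of clustered data, and test triangulation from anchors as a baseline. Our subroutine Embed follows the noisy Nyström method of Bhargava, Ganti and Nowak [6], whose bounds depend on the conditioning of the anchors. We remove that dependence with ridge leverage scores [7] and a determinant argument familiar from linear bandits [8]. Algorithm 2 borrows its schedule from sequential halving [9], and Lemma 3 uses a Procrustes argument from low-rank recovery [10].

Instance optimality in bandits is often studied as the error probability tends to zero [11]. At a fixed error probability, finding the informative queries can cost more than making them [12], [13]. Theorems 2 and 3 determine this overhead for mode estimation in bounded dimension.

## II. Problem Formulation

As in [1], a dataset $\mathcal X=(x_1,\dots,x_n)$ lies in $[-1/2,1/2]^m$, and distance means squared Euclidean distance divided by $m$. We rescale by $1/\sqrt m$, so that $d_{ij}=\|x_i-x_j\|^2\le1$. Let $r_i$ be the $k$-th smallest of the numbers $d_{ij}$, $j\ne i$. A *mode* is a minimizer of $r_i$. The dataset is assumed to have a unique mode $\star$, and we put

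$$\Delta_i=r_i-r_\star\quad(i\ne\star),\qquad \Delta=\Delta_\star=\min_{i\ne\star}\Delta_i .$$

A *configuration* is any $\mathcal Z=(z_1,\dots,z_n)$ in $\mathbb R^m$. We define $d_{ij}(\mathcal Z)$, $r_i(\mathcal Z)$ and its modes in the same way.

**Sampling Model 1:** A query $(i,j)$ returns the squared difference of the two unscaled points along a fresh uniformly random coordinate.

**Sampling Model 2:** A query $(i,j)$ returns $d_{ij}$ plus independent zero-mean sub-Gaussian noise of scale at most $1/4$.

Fix $\delta\in(0,0.05]$ and write $\Lambda=\log(1/\delta)$. An algorithm is *$\delta$-true* if on every input it returns a non-mode with probability at most $\delta$, and returns the mode with probability at least $1-\delta$ when the mode is unique. Model 2 needs no normalization, so there the inputs are all configurations.

Our benchmark is defined in Model 2 with $N(0,1/16)$ noise. Let $Q_{\mathcal A}(\mathcal X)$ be the least $N$ such that $\mathcal A$ returns the mode of $\mathcal X$ within $N$ queries with probability at least $1-\delta$. Set

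$$\mathrm{OPT}(\mathcal X)=\min\{Q_{\mathcal A}(\mathcal X):\ \mathcal A\text{ is }\delta\text{-true}\}.$$

The minimizing algorithm may be tailored to $\mathcal X$.

We use the following parameters, none of which is known to our algorithms.

- $D$ is the dimension of the affine hull of $\mathcal X$, and $H$ is the parallel linear subspace.
- $D_\Delta\le D$ is the least dimension of an affine subspace within squared distance $\Delta/1024$ of every $x_i$. Note that $D_\Delta\ge1$.
- $\psi(u)=\max_{a,b}\langle u,x_a-x_b\rangle$, and the *width* $\omega$ is the minimum of $\psi$ over unit vectors of $H$.
- $R=\max_{a,b}\|x_a-x_b\|\le 1$, and $\alpha=R/\omega$ is the *aspect ratio*.

The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides powers of $\log n$ and a factor $\log\log(4/\Delta)$.

### A. Preliminaries

To *measure* $d_{ij}$ with tolerance $\tau$ is to average $\lceil2\tau^{-2}\log(4s^2/\delta)\rceil$ fresh responses, where this is the $s$-th measurement of the run.

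**Lemma 1.** *In either model, the event $\mathcal E$ that every measurement is within its tolerance has probability at least $1-\delta$.*

Indeed, the responses are unbiased and $1$-sub-Gaussian, so the $s$-th measurement fails with conditional probability at most $\delta/(2s^2)$. On $\mathcal E$ our algorithms make $\mathrm{poly}(n)\log(4/\Delta)$ measurements (Appendix A). Hence a measurement with $\tau\le1$ costs $\widetilde O(\Lambda/\tau^2)$ queries.

We also use the change of measure inequality [14, Lemma 1], which takes the following form for $N(0,1/16)$ noise. Suppose an algorithm makes boundedly many queries, $N_{ij}$ of them on the pair $\{i,j\}$. If some event has probability at least $1-\delta$ under one of $\mathcal Z,\mathcal Z'$ and at most $\delta$ under the other, then

$$\sum_{i<j}\mathbb E_{\mathcal Z}[N_{ij}]\,\big(d_{ij}(\mathcal Z)-d_{ij}(\mathcal Z')\big)^2\ \ge\ \frac18\log\frac1{2.4\delta}\ \ge\ \frac{\Lambda}{16}.\tag{2}$$

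## III. Algorithms

Both algorithms call a subroutine Embed$(S,\epsilon,h)$. It queries the points of $S$ against one base point and at most $h$ *anchors*. It then either fails, or returns all distances within $S$ to accuracy $\epsilon$.

### A. GeometricElimination

We keep an interval $I_{ij}=I_{ji}$ for each distance, initially $[0,\infty)$. Let $L_i$ and $U_i$ be the $k$-th smallest lower and upper endpoints of the intervals $I_{ij}$, $j\ne i$. Point $i$ is a *candidate* if $L_i\le\min_jU_j$. An ordered pair $(i,j)$ is *live* if $i$ is a candidate and $I_{ij}$ meets $[L_i,U_i]$.

> **Algorithm 1: GeometricElimination.** For rounds $t=1,2,\dots$, with $\epsilon_t=2^{-t}$:
>
> 1. Form the undirected graph of live pairs. Let $S_h$ be its set of vertices of degree greater than $h^2$.
> 2. For $h=1,2,4,\dots$: if $|S_h|\le h^2$, leave this loop. Otherwise call Embed$(S_h,\epsilon_t,h)$, and leave the loop if it succeeds.
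> 3. Measure, with tolerance $\epsilon_t$, every edge for which Step 2 gave no estimate.
> 4. For each edge, intersect $I_{ij}$ with $[\hat d_{ij}-\epsilon_t,\hat d_{ij}+\epsilon_t]$. If only one candidate remains, return it.

### B. StarHalving

A *star* is a set of $k+1$ indices with a designated center. Its *radius* in $\mathcal Z$ is the largest $d_{ij}(\mathcal Z)$ between its center $i$ and a member $j$. Thus $r_i(\mathcal Z)$ is the least radius of a star centered at $i$. A configuration is *plausible* if it agrees with every estimate returned by Embed so far, within the requested accuracy.

> **Algorithm 2: StarHalving.** For phases $B=n,2n,4n,\dots$:
>
> 1. Set $S_0=[n]$ and $F=\emptyset$. For levels $l=0,1,\dots$, as long as $n_l:=n2^{-l}>k$:
>    - Put $\epsilon_l=\sqrt{n_l/B}$. Call Embed$(S_l\cup F,\epsilon_l,h)$ for $h=1,2,4,\dots$ until it succeeds. If $l=0$, let $F$ be the returned frame.
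>    - Give each $j\in S_l$ a *score*: the least radius, over all plausible configurations, of a star that contains $j$ and is contained in $S_l$.
>    - Let $S_{l+1}$ consist of the $\lceil n_l/2\rceil$ points of $S_l$ with the lowest scores.
> 2. If some point is a mode of every plausible configuration, return it.

On $\mathcal E$ the plausible set is nonempty and compact modulo translations, so the scores are attained. The scores and the stopping test are semialgebraic computations. We count only queries and do not claim that these steps take polynomial time. Algorithm 1 does run in time polynomial in $n$ and its number of queries.

### C. Embed

Fix $o\in S$, and put $v_i=x_i-x_o$ and $\lambda=\epsilon/128$. Since $2\langle v_i,v_j\rangle=d_{io}+d_{jo}-d_{ij}$, three measurements with tolerance $\tau/2$ give an inner product within $\tau$. Let $G$ be the Gram matrix of the anchor vectors, and let $g_i$ list the inner products of $v_i$ with them. Hats denote estimates, and $\hat G$ is kept symmetric.

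> **Algorithm 3: Embed$(S,\epsilon,h)$.** Measure $d_{io}$ with tolerance $\lambda/4$ for all $i\in S$. Start with no anchors and repeat:
>
> 1. Put $\hat P_{ij}=\hat g_i^\top(\hat G+\lambda I)^{-1}\hat g_j$, which is $0$ if there are no anchors. Put $\hat\ell_i=1+(\hat d_{io}-\hat P_{ii})/\lambda$.
> 2. If $\max_i\hat\ell_i\le12$, return $\hat d_{ij}=\hat P_{ii}+\hat P_{jj}-2\hat P_{ij}$. Also return the *frame*, consisting of $o$ and the anchors.
> 3. If there are already $h$ anchors, fail. Otherwise make a maximizer of $\hat\ell_i$ an anchor. Obtain the new entry of each $g_i$ within $\lambda/(32\sqrt h)$, and the new entries of $G$ within $\lambda/(32h)$.

All steps are well defined on $\mathcal E$. Off $\mathcal E$, undefined steps may be resolved arbitrarily.

## IV. Query Complexity of Algorithms 1 and 2

Both algorithms are $\delta$-true in both models (Appendix A). Running them alternately, each with error probability $\delta/2$, achieves the smaller of the two bounds below. The proofs use the guarantee for Embed given in Theorem 4 of Section V.

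Define

$$\gamma_{ij}=\max\{\Delta_i,\ |d_{ij}-r_i|\},\qquad\Gamma_{ij}=\min\{\gamma_{ij},\gamma_{ji}\},\tag{3}$$

and let $\Gamma_{i,(1)}\le\dots\le\Gamma_{i,(n-1)}$ be the sorted values of $\Gamma_{ij}$, $j\neq i$.

**Theorem 1.** *In either model, with probability at least $1-\delta$, Algorithm 1 returns the mode within*

$$\widetilde O\Big(\Lambda\sum_{i=1}^n\sum_{j=1}^{\kappa}\Gamma_{i,(j)}^{-2}\Big),\qquad\kappa=\min\{n-1,\ D_\Delta^2\},$$

*queries.*

Even for $\kappa=n-1$, the double sum is at most $2\sum_{i\ne j}\gamma_{ij}^{-2}$. This is at most four times (1), because $\gamma_{ij}=\Delta_i$ for the $k$-th neighbor of $i$, and $\gamma_{ij}$ is at least the corresponding gap of (1) for every other neighbor.

*Proof.* Assume $\mathcal E$. The intervals contain the true distances and only shrink. So a pair that is live after round $t$ was also live before it, and its interval has length at most $2\epsilon_t$.

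Let $i$ be a candidate after round $t$. At least $k$ of its intervals start at or below $L_i$, and at most $k-1$ end below $U_i$. Hence some $I_{ij}$ contains $[L_i,U_i]$. That pair is live, so $U_i-L_i\le2\epsilon_t$. Since $\star$ is also a candidate,

$$r_i\le L_i+2\epsilon_t\le U_\star+2\epsilon_t\le r_\star+4\epsilon_t .$$

Every live $(i,j)$ also has $|d_{ij}-r_i|\le4\epsilon_t$. If the algorithm continues, some candidate differs from $\star$, so $\Delta\le4\epsilon_t$. Consequently, in each executed round $t$, every edge satisfies $\Delta\le\Gamma_{ij}\le8\epsilon_t$. For $t=1$ this follows from $\Gamma_{ij}\le1$.

As $\epsilon_t/128\ge\Delta/1024$, Theorem 4(iii) shows that Step 2 ends at some $h^*=\widetilde O(D_\Delta)$. Each call in Step 2 has $|S_h|>h^2$, and so costs $\widetilde O(\Lambda|S_h|h^2/\epsilon_t^2)$. Summing a geometric series for each vertex gives

$$\sum_{h\le h^*}|S_h|h^2\le2\sum_i\min\{\deg_t(i),(h^*)^2\}.$$

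An edge measured in Step 3 has an endpoint outside $S_{h^*}$, unless $|S_{h^*}|\le(h^*)^2$. In either case the same sum bounds the number of such edges. Round $t$ therefore costs $\widetilde O(\Lambda\epsilon_t^{-2}\sum_i\min\{\deg_t(i),\kappa\})$. Finally,

$$\sum_t\epsilon_t^{-2}\min\{\deg_t(i),\kappa\}\le\sum_{j\le\kappa}\ \sum_{t:\,8\epsilon_t\ge\Gamma_{i,(j)}}\epsilon_t^{-2}\le86\sum_{j\le\kappa}\Gamma_{i,(j)}^{-2}.\qquad\blacksquare$$

Our main result compares Algorithm 2 with every $\delta$-true algorithm.

**Theorem 2.** *For every dataset with a unique mode, in either model, with probability at least $1-\delta$, Algorithm 2 returns the mode within*

$$2^{O(D)}\cdot\widetilde O\big(\min\{\sqrt{nk},\ \alpha^4k\}\big)\cdot\mathrm{OPT}(\mathcal X)$$

*queries. The hidden factors depend on neither $\delta$ nor $m$.*

In particular, for bounded $k$, $D$ and $\alpha$, the algorithm is instance-optimal under Gaussian noise up to logarithms.

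*Proof.* Displacements that are hard to detect are described by the symmetric convex bodies

$$\mathcal K(\eta)=\{u\in\mathbb R^m:\ \|u\|^2\le\eta,\ \psi(u)\le\eta\}.$$

We need three lemmas, proved in Appendices B, C and D. The first extracts weights from an optimal algorithm. These weights appear only in the analysis.

**Lemma 2.** *There are $T_1,\dots,T_n\ge0$, with sum $T\le1024\,\mathrm{OPT}(\mathcal X)/\Lambda$, having the following property. If $z_j-x_j\in\mathcal K(\eta_j)$ for all $j$ and $\star$ is not a mode of $\mathcal Z$, then $\sum_jT_j\eta_j^2\ge1$.*

The second turns accuracy of distances into accuracy of positions.

**Lemma 3.** *(i) Suppose $|d_{ab}(\mathcal Z)-d_{ab}|\le2\epsilon$ for all $a,b\in P$, and let $i\in P$. After applying an isometry to $\mathcal Z$, we have $z_i=x_i$, and $u_j=z_j-x_j$ satisfies*

$$\|u_j\|^2\le30D^3\epsilon,\qquad|\langle u_j,x_a-x_i\rangle|\le30D^3\epsilon\qquad(j,a\in P).$$

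*(ii) On $\mathcal E$, let $\mathcal Z$ be plausible after level $l$ of a phase, and let $i\in S_l$. After an isometry, $z_i=x_i$ and $z_j-x_j\in\mathcal K(\eta_l)$ for all $j\in S_l$, where $\eta_l=CD^4\sqrt{\epsilon_0\epsilon_l}$. If $\epsilon_0\le\omega^2/16$, this holds with $\eta_l=CD^4\epsilon_l$.*

Put $\eta_*=(2T)^{-1/2}$. Let $y_\star=x_\star$, and for $j\neq\star$ let $y_j$ be a point of $x_j+\mathcal K(\eta_*)$ farthest from $x_\star$. Set

$$\theta=r_\star(\mathcal Y)\ge r_\star .$$

Call a star with center $i$ *$\eta$-feasible* if every member $j$ satisfies $x_j-x_i\in\mathcal K(\eta)+\sqrt\theta\,\mathbb B$, where $\mathbb B$ is the closed unit ball. The third lemma counts the points that can matter at accuracy $\eta$.

**Lemma 4.** *For every $\eta>0$, at most $\nu k(1+T\eta^2)$ points belong to $\eta$-feasible stars, where $\nu=200\cdot19^D$.*

Assume $\mathcal E$, and let $l^*$ be the first level with $n_l\le4\nu k$. This level is executed, since $l^*=0$ or $n_{l^*}>2\nu k$. We show that a phase ends the algorithm if

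$$T\eta_l^2\le\frac{n_l}{8\nu k}\qquad\text{for all }l\le l^*.\tag{4}$$

Note that (4) implies $\eta_{l^*}\le\eta_*$. Write $S=S_{l^*}$.

*Small stars survive.* Let $l<l^*$. By Lemma 3(ii), applied at the center of the star attaining the score, a point with score at most $\theta$ belongs to an $\eta_l$-feasible star. By Lemma 4 and (4), there are at most $n_l/4+n_l/8$ such points, so all of them enter $S_{l+1}$. Induction on $l$ now shows that $S$ contains every star having radius at most $\theta$ in a configuration that is still plausible at the end of the phase.

The dataset itself is plausible, and $r_\star\le\theta$. Therefore $S$ contains $\star$ and every $j$ with $d_{\star j}\le\theta$.

*The stopping test succeeds.* Suppose some $\mathcal Z$ is plausible at the end of the phase and has $r_i(\mathcal Z)<r_\star(\mathcal Z)$. By Lemma 3(ii) we may assume that $z_\star=x_\star$ and $z_j\in x_j+\mathcal K(\eta_*)$ for $j\in S$.

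At least $k$ indices $j\neq\star$ have $d_{\star j}(\mathcal Y)\le\theta$. These have $d_{\star j}\le\theta$, so they lie in $S$. The choice of $y_j$ then gives $d_{\star j}(\mathcal Z)\le\theta$. Hence $r_i(\mathcal Z)<r_\star(\mathcal Z)\le\theta$, and a star attaining $r_i(\mathcal Z)$ lies in $S$.

Let $\mathcal Z'$ agree with $\mathcal Z$ on $S$ and with $\mathcal X$ elsewhere. Then $r_i(\mathcal Z')\le r_i(\mathcal Z)$. Every $j\notin S$ has $d_{\star j}(\mathcal Z')>\theta$, so $r_\star(\mathcal Z')\ge r_\star(\mathcal Z)$. Thus $\star$ is not a mode of $\mathcal Z'$, although all its displacements lie in $\mathcal K(\eta_*)$. Since $T\eta_*^2=1/2$, this contradicts Lemma 2.

*The budget.* In general $\eta_l^2=O(D^8\sqrt{nn_l}/B)$. Since $n_l>k$, condition (4) holds once $B\ge2^{O(D)}\sqrt{nk}\,T$. If $B\ge256n/\omega^4$, we may instead take $\eta_l^2=O(D^8n_l/B)$, and then (4) holds once $B\ge2^{O(D)}kT$.

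It remains to absorb the requirements $B\ge n$ and $B\ge256n/\omega^4$. Every difference $x_a-x_b$ lies in $\mathcal K(R^2)$. Exchanging $x_\star$ with another point and applying Lemma 2 gives $TR^4\ge1$. Every star is $R^2$-feasible, so Lemma 4 gives $n\le2\nu kTR^4$. Hence $n\le2\nu kT$ and $n/\omega^4\le2\nu\alpha^4kT$.

The last phase therefore has $B\le2^{O(D)}\min\{\sqrt{nk},\alpha^4k\}\,T$. By Theorem 4, each level costs $\widetilde O(D^4\Lambda B)$. There are $O(\log n)$ levels per phase, the budgets double, and $\Lambda T\le1024\,\mathrm{OPT}(\mathcal X)$. $\blacksquare$

The next result, proved in Appendix E, shows that these factors cannot be improved.

**Theorem 3.** *Let $2\le k\le n/8$, and let $\mathcal A$ be $\delta$-true in Model 2 with $N(0,1/16)$ noise.*

- *(a) If $m=2$, some dataset has $Q_{\mathcal A}\ge c\sqrt{nk}\cdot\mathrm{OPT}$.*
- *(b) If $m=2$, some dataset with $\alpha\le C$ has $Q_{\mathcal A}\ge ck\cdot\mathrm{OPT}$.*
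- *(c) If $k=2$ and $m\ge C\log n$, some dataset with $D=O(\log n)$ has $Q_{\mathcal A}\ge cn\cdot\mathrm{OPT}$.*

By (c), the factor $2^{O(D)}$ in Theorem 2 cannot be replaced by $2^{o(D)}$. We do not determine its base, and we claim no lower bound for Model 1.

## V. Bounds on Algorithm 3

**Theorem 4.** *On $\mathcal E$, a call Embed$(S,\epsilon,h)$ with $\epsilon\le1$ has the following properties.*

- *(i) It uses $\widetilde O(\Lambda(|S|h^2+h^4)/\epsilon^2)$ queries and never selects an anchor twice.*
- *(ii) If it succeeds with $t$ anchors, then $|\hat d_{ij}-d_{ij}|\le\epsilon$ on $S$. Moreover, each $v_i$ is within $\sqrt\epsilon$ of a linear combination of the anchor vectors whose coefficients have $\ell_1$-norm at most $5\sqrt t$.*
- *(iii) If all points of $S$ are within squared distance $\epsilon/128$ of an affine subspace of dimension $D'\ge1$, it selects at most $h'=O(D'\log2D')$ anchors, and it succeeds whenever $h\ge h'$.*

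*Proof.* Let $A$ have the anchor vectors as columns, and put

$$V=AA^\top,\quad w_i=(G+\lambda I)^{-1}g_i,\quad P_{ij}=g_i^\top w_j,\quad\ell_i=1+v_i^\top(V+\lambda I)^{-1}v_i .$$

From $w_i=A^\top(V+\lambda I)^{-1}v_i$ we obtain

$$\langle v_i,v_j\rangle-P_{ij}=\lambda v_i^\top(V+\lambda I)^{-1}v_j,\qquad\|v_i-Aw_i\|^2+\lambda\|w_i\|^2=\lambda(\ell_i-1).\tag{5}$$

Write $\hat G=G+E$, $\hat g_i=g_i+\xi_i$ and $M=(\hat G+\lambda I)^{-1}$. The tolerances give $\|E\|,\|\xi_i\|\le\lambda/32$, so $\|M\|\le2/\lambda$. Substituting $\hat g_i=M^{-1}w_i+\xi_i-Ew_i$ yields

$$\hat P_{ij}-P_{ij}=-w_i^\top(E-EME)w_j+\xi_i^\top(I-ME)w_j+\xi_j^\top(I-ME)w_i+\xi_i^\top M\xi_j .$$

By (5), $1+\|w_i\|^2\le\ell_i$. Therefore

$$|\hat P_{ij}-P_{ij}|\le\tfrac\lambda8(1+\|w_i\|)(1+\|w_j\|)\le\tfrac\lambda4\sqrt{\ell_i\ell_j},\qquad|\hat\ell_i-\ell_i|\le\ell_i/2.\tag{6}$$

An existing anchor has $\ell_i<2$, so it is not selected again. The query count follows from the tolerances. This proves (i).

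On success, every $\ell_i$ is at most $24$. By (5), (6) and Cauchy–Schwarz, $|\hat P_{ij}-\langle v_i,v_j\rangle|\le29\lambda$. So each distance has error at most $116\lambda\le\epsilon$. The second identity in (5) gives the rest of (ii).

For (iii), suppose $t$ anchors are selected. In case of failure, we also count the one that would have been selected next. Let $\beta_s$ be the value of $\ell$ for the $s$-th anchor just before its selection. By (6), $\beta_s>8$, and at that moment every $\ell_i$ is at most $3\beta_s$.

Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of the final $V$, padded with zeros. The matrix determinant lemma gives $\prod_{s\le t}\beta_s=\prod_s(1+p_s/\lambda)$. Put $q=D'+1$ and assume $t>q$.

By (5), every $v_i$ is within squared distance $\lambda(3\beta_s-1)$ of the span of the first $s-1$ anchors. The min-max principle therefore gives $1+p_s/\lambda\le3t\beta_s$. Every $v_i$ is also within squared distance $\lambda$ of a fixed linear subspace of dimension at most $q$, so $\sum_{s>q}p_s\le t\lambda$. Using the first bound for $s\le q$ and the second for $s>q$,

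$$8^{t-q}\le\prod_{q<s\le t}\beta_s\le(3t)^qe^t .$$

Hence $t\le q\log(24t)$, and $t=O(q\log2q)$. $\blacksquare$

## Appendix A: Correctness of Algorithms 1 and 2

Assume $\mathcal E$. By Theorem 4(ii), all returned estimates have the requested accuracy. So in Algorithm 1 every mode remains a candidate, and in Algorithm 2 the true configuration remains plausible. Neither algorithm can return a non-mode.

Suppose the mode is unique. The proof of Theorem 1 shows that Algorithm 1 stops once $4\epsilon_t<\Delta$. In Algorithm 2, every configuration that is plausible after level $0$ satisfies $|r_i(\mathcal Z)-r_i|\le2\epsilon_0$. So it stops once $4\epsilon_0<\Delta$. These arguments do not use the normalization, and both algorithms are $\delta$-true.

On a dataset there are thus $O(\log(4/\Delta))$ rounds or phases. Anchors are distinct, so Embed succeeds when $h\ge n$, and each call makes $O(n^2)$ measurements. The total number of measurements is $\mathrm{poly}(n)\log(4/\Delta)$.

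## Appendix B: Proof of Lemma 2

Take an algorithm attaining $\mathrm{OPT}(\mathcal X)$ and cut it off after that many queries. Let $N_j$ be the expected number of its queries on $\mathcal X$ that involve $j$. Then $\sum_jN_j\le2\,\mathrm{OPT}(\mathcal X)$.

For $\mathcal Z$ as in the lemma, put $u_j=z_j-x_j$. We have

$$|d_{ij}(\mathcal Z)-d_{ij}|\le2|\langle u_i-u_j,x_i-x_j\rangle|+\|u_i-u_j\|^2\le4(\eta_i+\eta_j).$$

The algorithm returns $\star$ with probability at least $1-\delta$ on $\mathcal X$, and at most $\delta$ on $\mathcal Z$. So (2) gives $32\sum_jN_j\eta_j^2\ge\Lambda/16$. Take $T_j=512N_j/\Lambda$. $\blacksquare$

## Appendix C: Proof of Lemma 3

*(i)* Translate so that $x_i=z_i=0$. On $P$, corresponding inner products of the two configurations differ by at most $3\epsilon$.

Among the $x_j$, $j\in P$, choose a basis of their span having maximum volume, and let it form the columns of $X$. There are at most $D$ columns. By Cramer's rule, $x_j=Xc_j$ with $\|c_j\|_\infty\le1$. Let $Z$ hold the corresponding $z_j$. Then $\|Z^\top Z-X^\top X\|_F\le3D\epsilon$.

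Apply to $\mathcal Z$ an orthogonal map minimizing $\|Z-X\|_F$, and put $U=Z-X$. For positive semidefinite matrices, $\|A^{1/2}-A'^{1/2}\|^2\le\|A-A'\|$ in operator norm [15, Theorem X.1.1]. Comparing with a map that aligns the polar factors of $Z$ and $X$, we get

$$\|U\|_F^2\le\|(Z^\top Z)^{1/2}-(X^\top X)^{1/2}\|_F^2\le3D^2\epsilon .$$

Minimality makes $ZX^\top$ symmetric, and hence also $UX^\top$. So $\operatorname{tr}((X^\top U)^2)=\|UX^\top\|_F^2\ge0$, and

$$\sqrt2\,\|X^\top U\|_F\le\|X^\top U+U^\top X\|_F=\|Z^\top Z-X^\top X-U^\top U\|_F\le6D^2\epsilon .$$

Let $f_j=z_j-Zc_j$. The same combination of the $x$'s vanishes, and its coefficients have $\ell_1$-norm at most $2D$. Thus $\|f_j\|^2\le12D^2\epsilon$, and $|\langle f_j,z_a\rangle|\le6D\epsilon$ for $a\in P$. Since $u_j=Uc_j+f_j$, we get $\|u_j\|^2\le30D^3\epsilon$. Also,

$$|\langle u_j,x_a\rangle|=|c_a^\top X^\top Uc_j+\langle f_j,z_a\rangle-\langle f_j,u_a\rangle|\le(5+6+19)D^3\epsilon .$$

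*(ii)* Apply (i) with $P=S_l\cup F$ and $\epsilon=\epsilon_l$. Let $o$ be the base point of $F$. By Theorem 4 at level $0$, every $a\in[n]$ has a representation

$$x_a-x_o=\sum_{f\in F}w_{af}(x_f-x_o)+e_a,\qquad\sum_f|w_{af}|=O(D),\qquad\|e_a\|\le\sqrt{\epsilon_0}.$$

Necessarily $e_a\in H$. With $\pi$ the orthogonal projection onto $H$, it follows that

$$\psi(u_j)\le O(D^4\epsilon_l)+2\sqrt{\epsilon_0}\,\|\pi u_j\| .$$

The first claim follows from $\|u_j\|^2\le30D^3\epsilon_l$ and $\epsilon_l\le\epsilon_0$. For the second, note that $\omega\|\pi u_j\|\le\psi(u_j)$. So when $\epsilon_0\le\omega^2/16$, the last term is at most $\psi(u_j)/2$. $\blacksquare$

## Appendix D: Proof of Lemma 4

Put the origin at $x_\star$, so that $\mathcal X\subset H$, and let $\rho=\sqrt\theta$. We have $\rho>0$, since $r_\star=0$ would give a second mode at the same location.

We use the standard volume bound: for a symmetric convex body $Q$ in dimension $p$, the set $aQ$ is covered by at most $(1+2a/b)^p$ translates of $bQ$.

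*Few points are near the mode.* Call $j$ *near* if $\|x_j\|<2\rho$. For any $u\in\mathcal K(\eta_*)$ and $j\ne\star$, one of $x_j\pm u$ has norm at least $\|u\|$. So $\|y_j\|\ge\|u\|$ for all $j\neq\star$, and hence $\|u\|\le\rho$. Therefore every near point has $\|y_j\|\le3\rho$.

Rotating the component of $y_j$ orthogonal to $H$ changes neither its norm nor its membership in $x_j+\mathcal K(\eta_*)$. So we may assume that $\mathcal Y$ lies in a subspace of dimension at most $D+1$.

By Lemma 2, $\star$ is a mode of $\mathcal Y$. Hence a set of diameter less than $\rho$ contains at most $k$ of the $y_j$. Covering $3\rho\mathbb B$ by balls of radius $\rho/3$ shows that at most $19^{D+1}k$ points are near.

*Few feasible stars are disjoint.* Call an $\eta$-feasible star *remote* if it omits $\star$ and its center is not near. Let $W$ be a remote star with center $i$. Form a configuration as follows:

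- Keep $i$ at $x_i$.
- Move the other members of $W$ into the open ball of radius $\rho$ about $x_i$. Displacements in $\mathcal K(2\eta)$ suffice, because its interior contains $\mathcal K(\eta)$.
- Put every $j\notin W$ at $y_j$.

In this configuration $r_i<\theta$. All members of $W$ have norm greater than $\rho$, so $r_\star\ge\theta$. Lemma 2 gives $4\eta^2\sum_{j\in W}T_j+1/2\ge1$. Thus a family of disjoint remote stars has at most $8T\eta^2$ members. Fix a maximal such family, with $q\le8T\eta^2$ stars.

*Covering.* Let $Q=(\mathcal K(\eta)+\rho\mathbb B)\cap H$. Every remote star meets a star of the family, so it lies in $x_i+3Q$ for one of the $q$ centers $i$. Every feasible star that is not remote lies in $3Q$. All feasible stars are therefore covered by $13^D(q+1)$ translates of $Q/2$.

Any $k+1$ points in one translate form a feasible star. By maximality, each translate contains at most $k$ points that are neither near nor in the family. The total count is at most

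$$13^Dk(q+1)+(k+1)q+19^{D+1}k\le200\cdot19^Dk(1+T\eta^2).\qquad\blacksquare$$

## Appendix E: Lower Bound on Query Complexity

We prove Theorem 3. Each construction has a scale $\rho$ and a parameter $w>0$, which is chosen sufficiently small after $n$ and $\rho$. It consists of a finite family of datasets $\mathcal X^s$ with the same unique mode $a$, and a dataset $\mathcal X^0$ in which $a$ is not a mode. They all coincide at $w=0$. Call a configuration *close* if its distances are within $\rho^2/20$ of those at $w=0$.

*Cost of searching.* Cut $\mathcal A$ off after $\max_sQ_{\mathcal A}(\mathcal X^s)$ queries, which we may assume is finite. Apply (2) with $\mathcal Z=\mathcal X^0$ and $\mathcal Z'=\mathcal X^s$, and average over $s$. This gives

$$\max_sQ_{\mathcal A}(\mathcal X^s)\ge\frac{\Lambda}{16\,\mu},\qquad\mu=\max_{i,j}\ \operatorname{avg}_s\big(d_{ij}(\mathcal X^s)-d_{ij}(\mathcal X^0)\big)^2.\tag{7}$$

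*Cost of verifying.* Suppose $P$ is a set of at most six indices such that $a$ is the unique mode of every close configuration whose distances on $P$ are within $2\epsilon$ of those of $\mathcal X^s$.

Consider the following algorithm. It estimates all distances within $\rho^2/100$ and those on $P$ within $\epsilon$, with total failure probability $\delta/2$. If all estimates match $\mathcal X^s$ within these tolerances, it returns $a$. Otherwise it runs Algorithm 1 with error probability $\delta/2$. For small $w$ this algorithm is $\delta$-true, so

$$\mathrm{OPT}(\mathcal X^s)\le C\Lambda\,(\epsilon^{-2}+n^3\rho^{-4}).\tag{8}$$

In each construction $\epsilon\to0$ as $w\to0$, so the first term dominates.

*Layout for (a) and (b).* Let $\rho\le1/(100n)$, and let $\rho'$ be specified below. On the horizontal axis, place:

- a point $b$ at $0$, one point at $-\rho/2$, and a set $\mathcal I$ of $k-1$ points at $\rho$;
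- the point $a$ at $10\rho$, $k-1$ points at $9.5\rho$, and a point $a'$ at $10\rho+\rho'$;
- a point $f$ at $1/4$, and the remaining points, forming a set $\mathcal J$, at $20\rho,30\rho,\dots$.

Here $|\mathcal J|=n-2k-3\ge n/2$. When $\rho'=\rho$, we have $r_a=r_b=\rho^2$, and all other points have $r_i\ge2.25\rho^2$. In a close configuration only $a$ and $b$ can be modes, with $r_a=d_{aa'}$ and $r_b=\max_{I\in\mathcal I}d_{bI}$. So $a$ is the unique mode as soon as $d_{bI}>d_{aa'}$ for one $I\in\mathcal I$.

*(a)* Let $\mathcal X^0$ be this layout with $\rho'^2=\rho^2+w^2/2$. Its mode is $b$. For $s=(I,J)\in\mathcal I\times\mathcal J$, obtain $\mathcal X^s$ by raising $I$ to height $w$ and $J$ to height $W=(n/k)^{1/4}w$. Then $d_{bI}-d_{aa'}=w^2/2$, and

$$\mu\le\frac{2w^4}{k-1}+\frac{2W^4}{|\mathcal J|}\le\frac{8w^4}k .$$

An algorithm tailored to $\mathcal X^s$ can use $J$ to measure heights. Take $P=\{b,I,a,a',f,J\}$ and $\epsilon=c_0wW$, with $c_0$ a small absolute constant. Apply Lemma 3(i) to $\mathcal X^s$ with $i=b$. The inner products with $x_f$ and $x_J$ show that every displacement on $P$ has horizontal component $O(\epsilon)$ and vertical component $O(\epsilon/W)$. Since $\rho W\le w$, the distances $d_{bI}$ and $d_{aa'}$ change by

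$$O(\rho\epsilon+w\epsilon/W+\epsilon^2/W^2)=O(c_0w^2).$$

Their order is therefore preserved. By (7) and (8), some $\mathcal X^s$ has $Q_{\mathcal A}/\mathrm{OPT}\ge ckW^2/w^2=c\sqrt{nk}$.

*(b)* Modify the layout by moving one fixed point $g\in\mathcal J$ to $(0,1/4)$, which makes $\alpha=O(1)$. Let $\mathcal X^0$ have $\rho'=\rho+w/2$. For $I\in\mathcal I$, obtain $\mathcal X^I$ by moving $I$ to the right by $w$. Then $\mu=O(w^2/k)$.

Take $P=\{b,I,a,a',f,g\}$ and $\epsilon=c_0w$. By Lemma 3(i), all displacements on $P$ have norm $O(c_0w)$. So the lengths $\rho+w$ and $\rho+w/2$ keep their order. Now (7) and (8) give a ratio of at least $ck$.

Here $w=\rho^4$ is small enough, and then $\Delta=\Theta(\rho^5)$ and $\mathrm{OPT}=O(\Lambda\Delta^{-8/5})$. Both (1) and the bound from [3] are at least $\Delta^{-2}$. Letting $\rho\to0$ with $n$ and $\delta$ fixed, they exceed $\mathrm{OPT}$ by a factor $\Omega(\Delta^{-2/5})$.

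*(c)* Let $\rho=1/(30\sqrt m)$. Choose $n-5$ unit vectors $e_s$, orthogonal to the first axis, with pairwise inner products at most $1/4$. By Hoeffding's inequality, normalized random sign vectors in $O(\log n)$ dimensions will do.

In $\mathcal X^0$, place a point $s$ at $\rho e_s$ for each $s$. On the first axis place $a$ at $0$, one point at $\rho/2$, one at $9.5\rho$, a point $b$ at $10\rho$, and a point $b'$ at $(11-w/2)\rho$. The mode is $b$. Obtain $\mathcal X^s$ by moving $s$ to $(1-w)\rho e_s$. Then $\mu=O(w^2\rho^4/n)$.

At $w=0$ we have $r_a=r_b=\rho^2$, and all other points have $r_i\ge1.25\rho^2$. So in a close configuration only $a$ and $b$ can be modes, with $r_a\le d_{as}$ and $r_b=d_{bb'}$. In $\mathcal X^s$ we have $d_{bb'}-d_{as}=(w-3w^2/4)\rho^2$. Hence (8) applies with $P=\{a,s,b,b'\}$ and $\epsilon=w\rho^2/10$. Together with (7), this gives a ratio of at least $cn$. $\blacksquare$
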